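\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{ass}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{The Price of Bang-Ride Control in Compartmental Systems: Sharp Ratio, NP-Hardness, and Fast Battery Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applying the maximum feasible input is a standard optimization-free way to charge a battery. Existing theory gives conditions for its optimality but does not bound the loss when they fail. We determine the worst-case loss for systems in which one non-negative input drives several monotone compartmental blocks, the constraints increase with the input and with the inlet variables of the blocks, and the integral of the input is maximized. Let $m$ be the number of blocks, with all unbranched chains together counted as one. At every time, the maximum feasible input has delivered at least $1/m$ of the global optimum, whatever the dimension and the nonlinearities. This ratio is sharp. For each fixed $m\geqslant2$ and $\varepsilon>0$, guaranteeing the ratio $1/m+\varepsilon$ is NP-hard for piecewise-linear models with binary-encoded coefficients. The ratio $1/2$ also holds for the partial differential equations of an isothermal porous-electrode cell with uniform electrolyte concentration, ideal electronic conduction, and monotone kinetics. In a lumped cell with one material per electrode and extreme parameters, pulse charging approaches twice the charge of the maximum feasible input.
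\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Most battery chargers supply as much current as their limits permit. With one limit on the current and one on the voltage, this rule produces the constant-current-constant-voltage (CC-CV) profile. The \textit{hybrid simulation} of Berliner et al.\ \cite{berliner} carries the rule over to detailed electrochemical models and longer lists of constraints. Its output is a \textit{bang-ride} input, meaning that some constraint is always active, and its cost is that of one simulation.

Shi et al.\ \cite{shi} asked when this input is optimal. They showed that it meets the necessary conditions of Pontryagin's maximum principle when the costate dynamics is externally positive, and they verified this for a five-state single-particle model. The hybrid simulation is most useful, however, for porous-electrode models \cite{newman,dfn}, where optimization is expensive. In such a model the current splits among many particles, and a lower current at an early stage can leave a more favorable distribution of charge. The maximum feasible input then need not be optimal. This raises three questions:
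\begin{itemize}
\item \textit{How much charge can the hybrid simulation lose relative to a global optimum?}
\item \textit{Can an efficient optimization method guarantee more?}
\item \textit{Does the loss stay bounded for the partial differential equations (PDEs) of a porous electrode?}
\end{itemize}

\textit{Related Work:} Bang-ride solutions of single-particle charging problems are derived in \cite{park}, and their link to monotone systems is developed in \cite{drummond}. Taghavian, Drummond, and Johansson \cite{taghavian} prove global optimality in discrete time for monotone systems whose constraints decrease with the state. For linear problems, they give an exact test and show that a decreasing impulse response suffices. Mannattil and Mahadevan \cite{mannattil} solve the problem for linear one-dimensional diffusion and bound the \emph{gain} of bang-ride control over a constant current. These works and \cite{shi} concern exact optimality. We know of no earlier bound on the \emph{loss} of bang-ride control for nonlinear systems in which it is suboptimal.

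Our upper bound uses the classical $\ell_1$-contraction of monotone conservative systems \cite{maeda,crandall,como}. It is modeled on the fact that the greedy algorithm attains $1/m$ of the optimum over an intersection of $m$ matroids \cite{korte}. Our hardness proof starts from the label cover problem \cite{almss,raz,feige} and uses the random decoding of labels that is standard in that literature.

\textit{Contribution:} We consider a common non-negative input driving monotone compartmental blocks, under constraints that increase with the input and the inlet variables. The objective is the delivered charge. A single integer $m$, which for a cell with two electrodes is at most two, governs the worst case.

For the first question, Theorem~\ref{thm:main} shows that the hybrid simulation delivers at least $1/m$ of the optimal charge, for all horizons at once. No constraint qualification, controllability, or information about the optimal trajectory is needed. External positivity is replaced by an integral inequality, the \textit{recovery property}, which every block satisfies.

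For the second question, Theorem~\ref{thm:hard} shows that $1/m$ is the exact worst-case ratio, and that for $m\geqslant2$ any larger constant is NP-hard to guarantee on piecewise-linear models. Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time optimizer has a better constant-factor guarantee on this class than the optimization-free rule.

For the third question, Theorem~\ref{thm:pde} proves the ratio $1/2$ for a porous-electrode PDE with nonlinear solid diffusion, monotone kinetics, and any number of particle sizes and materials. The model is isothermal, with uniform electrolyte concentration and no ohmic drop in the solid. Proposition~\ref{prop:pulse} shows that current pulses approach the factor two in a lumped cell.

\textit{Outline:} Section~\ref{sec:pre} defines the model class. Sections~\ref{sec:bound}, \ref{sec:hard}, and \ref{sec:app} treat the three questions in order. Longer proofs are deferred to the Appendix.

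\textit{Notation:} We write $a^+=\max\{a,0\}$ and $\sat(a)=\min\{a^+,1\}$. The indicator of a statement is $\ind{\cdot}$, and $\avg$ is the uniform average over a finite set. For vectors, $y>\hat y$ means that $y_i>\hat y_i$ for all $i$, and $y\not>\hat y$ means that $y_i\leqslant\hat y_i$ for some $i$. ``Almost every'' is abbreviated a.e.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Compartmental Blocks}
A \textit{block} has compartments $k=1,\dots,n$, each with a scalar variable $x_k$ and a stored charge $q_k(x_k)$. The input enters the first compartment, called the \textit{inlet}, whose variable is the output:
\begin{subequations}\label{eq:block}
\begin{align}
\frac{d}{dt}q_k(x_k)&=f_k(x)+\ind{k=1}\,u,\qquad y=x_1,\\
f_k(x)&=\sum_{l\neq k}\big[F_{lk}(x_l,x_k)-F_{kl}(x_k,x_l)\big]-F_{k0}(x_k).
\end{align}
\end{subequations}
Here $F_{kl}$ is the flow from $k$ to $l$, and $F_{k0}$ is a leak. Both may have either sign.

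\begin{ass}[Monotone blocks]\label{ass:block}
Each $q_k$ and each $F_{k0}$ is non-decreasing. Each $F_{kl}(x_k,x_l)$ is non-decreasing in $x_k$ and non-increasing in $x_l$.
\end{ass}

The choice $q_k(x_k)=x_k$ gives a control-affine system as in \cite{shi}. The choice $q_k\equiv0$ gives an algebraic equation, such as Kirchhoff's current law at a node with potential $x_k$. A \textit{trajectory} is a measurable pair $(x,u)$ such that $u$ is integrable, each $q_k(x_k(\cdot))$ is absolutely continuous, and \eqref{eq:block} holds a.e. Trajectories that are compared always start with the same stored charges.

A block is a \textit{chain} if $q_k(x_k)=C_kx_k$ with $C_k>0$, its only flows are $F_{12},\dots,F_{n-1,n}$ and $F_{n0}$, and these are locally Lipschitz. A particle divided into concentric shells is a chain, and so is a mode $\dot x=ax+u$ with $a\leqslant0$. An electrode in which the current branches into several particles is not.

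\subsection{Optimal Control Problem}
Let finitely many blocks share the input $u$, as components in series share a current, and stack their outputs in a vector $y$. We study
\begin{align}
Q^\star(t_f):=\sup_u\quad& Q(t_f),\qquad Q(t):=\int_0^tu(\tau)\,d\tau,\label{eq:OC}\\
\text{s.t. }\;&\text{\eqref{eq:block} for every block},\nonumber\\
&u(t)\geqslant0,\quad s(t,y(t),u(t))\leqslant0\ \text{ a.e.},\nonumber
\end{align}
where $s$ has finitely many components $s_j$.

\begin{ass}[Increasing constraints]\label{ass:con}
If $y>\hat y$ and $u>\hat u$, then $s_j(t,y,u)>s_j(t,\hat y,\hat u)$ for all $j$ and $t$.
\end{ass}

Examples are an input bound $u\leqslant u_{\max}(t)$, a pure state constraint $y_i\leqslant y_{\max}$, and a voltage limit $\sum_iU_i(y_i)+Ru\leqslant V_{\max}$ with non-decreasing $U_i$ and $R>0$.

\begin{defn}
The \textit{series order} $m$ of problem \eqref{eq:OC} is the number of blocks that are not chains, plus one if at least one block is a chain.
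\end{defn}

\subsection{Optimization-Free Hybrid Simulation}
The hybrid simulation \cite{berliner,shi} integrates the model while holding one upper limit at equality, and it changes to another limit when that one is reached. Only the following feature of its solution is used.

\begin{defn}
A trajectory $(\hat x,\hat u)$ is \textit{saturated} if $\hat u(t)\geqslant0$ and $\max_js_j(t,\hat y(t),\hat u(t))\geqslant0$ for a.e.\ $t$. Its delivered charge is denoted by $\hat Q(t)$.
\end{defn}

A feasible saturated trajectory is a bang-ride trajectory on which an upper limit is always active. The definition also admits a charger that switches off while a limit is exceeded. It places no restriction on the number of switches or of simultaneously active constraints.

\subsection{Problem Formulation}
We seek the worst case of $Q^\star(t_f)/\hat Q(t_f)$. Three states suffice to make this ratio nearly two.

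\begin{exam}\label{exam:blend}
Let $0<\varepsilon\leqslant1/4$, and take $V_{\max}\geqslant1$ so large that $V_{\max}\leqslant\varepsilon^2\sinh V_{\max}$. One electrode is an integrator with state $Q$ and potential
\begin{equation}\label{eq:step}
U_A(Q)=(V_{\max}-\varepsilon)\sat\big((Q-1)/\varepsilon\big).
\end{equation}
The other has an algebraic inlet with potential $y$ and two materials with charges $a$ and $b$:
\begin{equation*}
\dot a=\varepsilon\sinh\big(y-(a-1)^+\big),\quad \dot b=y-\min\{b,\varepsilon\},
\end{equation*}
and $u=\dot a+\dot b$. All charges start at zero, and the constraint is $U_A(Q)+y\leqslant V_{\max}$. If $\varepsilon\leqslant y\leqslant V_{\max}-U_A(Q)$, then $\dot b\geqslant0$, and $a\geqslant1+\varepsilon$ forces $y=\varepsilon$. Hence $a\leqslant1+\varepsilon$ and $\dot a\geqslant0$.

The saturated choice is $y=V_{\max}-U_A(Q)$. While $Q\leqslant1$ it gives $\dot b\leqslant\varepsilon\dot a$, so $b\leqslant2\varepsilon$ as long as $Q\leqslant1+\varepsilon$. After that, $\dot b=(\varepsilon-b)^+$. Thus $\hat Q\leqslant1+3\varepsilon$ forever.

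The gentler choice $y=\min\{1,V_{\max}-U_A(Q)\}$ gives $\dot a\leqslant2\varepsilon\dot b$ while $Q\leqslant1$, so $b$ reaches $1-2\varepsilon$. The charge $a$ still reaches $1$ in finite time, and then $Q\geqslant2-2\varepsilon$.

The maximum input fills material $a$ first, although only this material can still be charged once $U_A$ has risen. For small $\varepsilon$ it never reaches the feasible target $Q=3/2$. A general guarantee must therefore compare charges at equal times, and not the times needed for equal charges.\hfill$\triangle$
\end{exam}

\section{A Global Performance Guarantee}\label{sec:bound}
\subsection{Introduction and the Recovery Property}
A feasible input can exceed a saturated input only while one of its outputs is no higher than the saturated one. Such an advantage has to be earned by withholding input earlier. The next property limits what can be recovered in this way.

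\begin{defn}\label{def:rec}
A system with scalar input $u$ and vector output $y$ has the \textit{recovery property} if any two of its trajectories with the same initial condition satisfy, for all $t$,
\begin{equation}\label{eq:rec}
\int_0^t(u-\hat u)^+\,\ind{y\not>\hat y}\,d\tau\leqslant\int_0^t(\hat u-u)^+\,d\tau .
\end{equation}
\end{defn}

This is an input-output property. It does not depend on the state coordinates, and it makes sense in infinite dimension.

\subsection{Recovery in Blocks and in Families of Chains}
Part (a) of the following lemma is a one-sided form of the $\ell_1$-contraction principle \cite{maeda,como}.

\begin{lem}\label{lem:l1}
Suppose that Assumption~\ref{ass:block} holds.
\begin{enumerate}[label=(\alph*)]
\item Let $x$ and $\hat x$ solve $\frac{d}{dt}q_k(x_k)=f_k(x)+v_k$ with integrable input vectors $v$ and $\hat v$. Then $N:=\sum_k(q_k(\hat x_k)-q_k(x_k))^+$ satisfies
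\begin{equation}\label{eq:l1}
\dot N\leqslant\sum_k(\hat v_k-v_k)\,\ind{\hat x_k\geqslant x_k}\quad\text{a.e.}
\end{equation}
\item Every block has the recovery property.
\end{enumerate}
\end{lem}

For chains more is true: any number of them together recover no more than one does.

\begin{lem}\label{lem:chain}
Under Assumption~\ref{ass:block}, a finite family of chains with a common input, regarded as one system whose output is the vector of all inlet variables, has the recovery property.
\end{lem}

The proof works with cumulative flows. Partial sums of the input play a similar role in the linear result \cite[Thm.~3]{taghavian}.

\subsection{Main Result for the Hybrid Simulation}
\begin{thm}\label{thm:main}
Let $y$ consist of the outputs of $m$ systems that share the input $u$ and have the recovery property, and let Assumption~\ref{ass:con} hold. Consider a saturated trajectory with input $\hat u$, and any trajectory whose input $u$, of either sign, satisfies $s\leqslant0$ a.e. Then, for all $t$,
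\begin{equation}\label{eq:exchange}
Q(t)-\hat Q(t)\leqslant(m-1)\int_0^t(\hat u-u)^+\,d\tau .
\end{equation}
In particular, if problem \eqref{eq:OC} has series order $m$ and satisfies Assumptions~\ref{ass:block} and \ref{ass:con}, then every saturated trajectory satisfies
\begin{equation}\label{eq:ratio}
\hat Q(t)\geqslant Q^\star(t)/m\quad\text{for all }t\in[0,t_f].
\end{equation}
\end{thm}
\begin{IEEEproof}
At a.e.\ time, some $j$ has $s_j(\tau,\hat y,\hat u)\geqslant0\geqslant s_j(\tau,y,u)$. If $u>\hat u$ at such a time, Assumption~\ref{ass:con} gives $y\not>\hat y$. Hence the indicator in \eqref{eq:rec} equals one for at least one of the $m$ systems. Adding their inequalities yields
\[
\int_0^t(u-\hat u)^+d\tau\leqslant m\int_0^t(\hat u-u)^+d\tau,
\]
which is \eqref{eq:exchange}. If $u\geqslant0$, then $(\hat u-u)^+\leqslant\hat u$, so $Q\leqslant m\hat Q$. For \eqref{eq:ratio}, apply Lemma~\ref{lem:chain} to the family of all chains and Lemma~\ref{lem:l1} to each remaining block.
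\end{IEEEproof}

Inequality \eqref{eq:exchange} says more than the ratio. When $m=2$, a profile gains at most the charge that it withholds, so a small modification of CC-CV can bring only a small gain. Discharge pulses are covered as well: \eqref{eq:exchange} gives $Q\leqslant m\hat Q+(m-1)\int(-u)^+d\tau$.

\begin{rem}[Exact optimality]
For $m=1$, every feasible saturated trajectory is globally optimal. This case contains the five-state charging problem in \cite{shi}, provided that its voltage increases with the state and the current throughout the operating region, because each of its modes is a chain.
\end{rem}

\begin{rem}[Several inputs]
Let several non-negative inputs feed one network satisfying Assumption~\ref{ass:block}. Suppose that each input enters at most $m$ compartments with unit gain, and that it has its own constraints, which satisfy Assumption~\ref{ass:con} in the variables of those compartments. If every input $\hat u_e$ is saturated, the same argument turns \eqref{eq:l1} into $\dot N\leqslant\sum_e[m(\hat u_e-u_e)^+-(u_e-\hat u_e)^+]$. The total delivered charge is therefore again at least $1/m$ of the optimum.
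\end{rem}

\section{Sharpness and Computational Hardness}\label{sec:hard}
\subsection{Introduction and Main Result}
Example~\ref{exam:blend} shows that \eqref{eq:ratio} is sharp for $m=2$. One might hope that an optimizer would find the missing charge, or that a test would at least reveal when much of it is missing. In the worst case, both tasks are intractable.

\begin{thm}\label{thm:hard}
Fix an integer $m\geqslant2$ and $\varepsilon\in(0,1/2)$. There is a family of problems \eqref{eq:OC} of series order $m$ satisfying Assumptions~\ref{ass:block} and \ref{ass:con}, with zero initial charges, a constant current limit, a constant voltage limit, and piecewise-linear data whose rational coefficients are written in binary. Each has a unique feasible saturated input, which is of CC-CV form, and the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Some member has $Q^\star(t_f)\geqslant(m-\varepsilon)\hat Q(t_f)>0$.
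\item It is NP-hard to distinguish members with $Q^\star(t_f)\geqslant(m-\varepsilon)\hat Q(t_f)$ from members with $Q^\star(t_f)\leqslant(1+\varepsilon)\hat Q(t_f)$.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every member, a feasible piecewise-constant input with rational values and switching times such that $Q(t_f)\geqslant(1/m+\varepsilon)Q^\star(t_f)$.
\end{enumerate}
\end{thm}

The format in (c) is not the obstacle, since the superior input constructed in the proof is piecewise constant and has polynomial size. The coefficients of the instances range over many orders of magnitude. The theorem thus limits what can be guaranteed from the structure of the model, and it does not describe a typical cell.

\subsection{Encoding Label Cover by a Scalar Input}\label{sec:construct}
A \textit{label cover} instance consists of a bipartite graph $(\cV,\cW,\cE)$ that is regular on each side, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labels $\ell_v\in\Sigma$ and $r_w\in\Sigma'$ \textit{satisfy} the edge $e=(v,w)$ if $\pi_e(\ell_v)=r_w$. We use the following consequence of the PCP theorem and parallel repetition; see \cite{feige} for the regular form.

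\begin{thm}[\cite{almss,raz}]\label{thm:LC}
For each $\delta>0$ there are finite label sets for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of the edges.
\end{thm}

The reduction uses an integrator and $m-1$ further blocks, each of which has a \textit{reserve} of unit capacity. Once the integrator is full, the voltage limit lets current pass only if some reserve absorbs all of it. A charge near $m$ therefore requires the reserves to be used one after another. The magnitude of the current selects a vertex and a label. Charge sent to these labels drains into the reserve and wastes it, unless many of the labels agree, in which case it overflows elsewhere.

\textit{Parameters:} Fix a rational $\eta$ with $0<\eta\leqslant\varepsilon/(5m)$, and set
\[
\gamma=\frac{\eta^2}{32m},\quad \delta=\frac{\eta^2\gamma^2}{2m^4}.
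\]
Given an instance from Theorem~\ref{thm:LC} with this $\delta$, let
\[
\theta=\gamma/|\cE|,\quad K=\big\lceil12m^3/(\theta\eta)\big\rceil,\quad M=|\cV||\Sigma|.
\]
Define current levels $c_0=0$ and $c_k=K^{3k}$ for $1\leqslant k\leqslant mM$. For each $i=1,\dots,m$, number the pairs $(v,\ell)\in\cV\times\Sigma$ bijectively by indices
\[
k(i,v,\ell)\in\{(m-i)M+1,\dots,(m-i+1)M\},
\]
and let $d_i=c_{(m-i+1)M}$ be the largest level in this group. Put
\begin{gather*}
u_{\max}=Kc_{mM},\quad\Lambda=2mu_{\max}/\eta,\quad t_f=m,\\
a_j=Kd_j,\quad\lambda_j=K^2d_j,\\
\sigma_k(\omega)=\min\{\omega,c_k\}-\min\{\omega,c_{k-1}\}.
\end{gather*}

\textit{Blocks:} Block $1$ is $\dot y_1=u$, so $y_1=Q$. Block $j\in\{2,\dots,m\}$ has an algebraic inlet $y_j$. Its other compartments have $q(x)=x$, and we omit the index $j$ on them. They are the reserve $z$, three \textit{layers} $x^1_{v\ell}$, $x^2_{er}$, $x^3_{wr}$, and overflow compartments $o_w$, where $v\in\cV$, $w\in\cW$, $e\in\cE$, $\ell\in\Sigma$, and $r\in\Sigma'$. With $\omega=\Lambda(y_j-1)^+$, the flows leaving the inlet are
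\begin{subequations}\label{eq:inflows}
\begin{align}
y_j\to z:&\quad a_j\min\{y_j,(1-z)^+\},\label{eq:direct}\\
y_j\to x^1_{v\ell}:&\quad\textstyle\sum_{i=1}^m\sigma_{k(i,v,\ell)}(\omega),\label{eq:address}\\
y_j\to z:&\quad(\omega-c_{mM})^+.\label{eq:top}
\end{align}
\end{subequations}
We call \eqref{eq:direct} the \textit{direct flow}. The flows \eqref{eq:address} and \eqref{eq:top} add up to $\omega$. The internal flows are as follows, where the first two exist for every edge $e=(v,w)$:
\begin{subequations}\label{eq:internal}
\begin{align}
x^1_{v\ell}\to x^2_{e,\pi_e(\ell)}:&\quad\lambda_jx^1_{v\ell}\,|\cV|/|\cE|,\\
x^2_{er}\to x^3_{wr}:&\quad\lambda_j\min\{x^2_{er},m/|\cE|\},\label{eq:cap}\\
x^3_{wr}\to z:&\quad\lambda_j\min\{x^3_{wr},\gamma/|\cW|\},\label{eq:drain}\\
x^3_{wr}\to o_w:&\quad\lambda_j\min\big\{(x^3_{wr}-\gamma/|\cW|)^+,\nonumber\\
&\hspace{18mm}(m/|\cW|-o_w)^+\big\}.\label{eq:over}
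\end{align}
\end{subequations}

\textit{Constraints:} We impose $u\leqslant u_{\max}$ and the voltage limit
\begin{equation}\label{eq:hardV}
\min\Big\{1,\frac{y_1}{1+2\eta}\Big\}+\sum_{j=2}^my_j\leqslant m .
\end{equation}

Assumptions~\ref{ass:block} and \ref{ass:con} hold by inspection, and the series order is $m$. Every coefficient has $O(mM\log K)$ bits, so the construction takes polynomial time. It is analyzed in Appendix~C.

\section{Application Example: Fast Charging With Porous Electrodes}\label{sec:app}
\subsection{Charging With a Porous-Electrode Model}
Each electrode occupies an interval $\xi\in(0,L)$, with the separator at $\xi=0$. At each $\xi$ there are spherical particles of finitely many types $\alpha$, with radii $R_\alpha$. In the positive electrode, $c_\alpha(t,\xi,r)$ is the concentration of lithium vacancies, and $\phi(t,\xi)$ is the solid potential minus the electrolyte potential. In the negative electrode, $c_\alpha$ is the lithium concentration and $\phi$ is the opposite difference. With these signs, both electrodes obey equations of the same form \cite{newman,dfn}:
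\begin{subequations}\label{eq:pde}
\begin{align}
\partial_tc_\alpha&=r^{-2}\partial_r\big(r^2\partial_r\Theta_\alpha(c_\alpha)\big),\label{eq:pdec}\\
\partial_t(C\phi)&=\partial_\xi(\kappa\,\partial_\xi\phi)-\textstyle\sum_\alpha A_\alpha j_\alpha,\label{eq:pdephi}\\
j_\alpha&=J_\alpha\big(\xi,\phi,c_\alpha|_{r=R_\alpha}\big).
\end{align}
\end{subequations}
For a charging current $I$, the boundary conditions are
\begin{gather*}
\partial_r\Theta_\alpha(c_\alpha)|_{r=0}=0,\quad\partial_r\Theta_\alpha(c_\alpha)|_{r=R_\alpha}=j_\alpha,\\
-\kappa\,\partial_\xi\phi|_{\xi=0}=I,\quad\kappa\,\partial_\xi\phi|_{\xi=L}=0 .
\end{gather*}
Here $\Theta_\alpha'$ is the solid diffusivity, $C(\xi)$ is the double-layer capacitance, and $\kappa(\xi)$ is the electrolyte conductivity. The coefficient $A_\alpha(\xi)$ is the specific surface area times the Faraday constant.

\begin{ass}[Monotone materials]\label{ass:pde}
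The coefficients $C\geqslant0$, $\kappa>0$, and $A_\alpha\geqslant0$ are bounded and measurable. Each $\Theta_\alpha$ is strictly increasing. Each $J_\alpha(\xi,\phi,c)$ is non-decreasing in $\phi$ and non-increasing in $c$.
\end{ass}

In thermal units, the Butler--Volmer law is $J=i_0(c)\sinh(\phi-U(c))$. It satisfies the assumption if $|(\ln i_0)'|\leqslant U'$, and in particular if $i_0$ is constant and $U$ is non-decreasing. This condition can fail on a flat plateau of $U$ where $i_0$ varies.

We consider solutions in the following sense, which includes classical ones. The functions $I$ and $j_\alpha$ are integrable. The functions $C\phi$ and $c_\alpha$ lie in $W^{1,1}(0,t_f;L^1)$, with the measure $r^2dr\,d\xi$ for $c_\alpha$. For a.e.\ $t$ we have $\phi\in H^1(0,L)$, and for a.e.\ $(t,\xi)$ the function $\Theta_\alpha(c_\alpha)$ lies in $H^1$ of the particle. At those points, \eqref{eq:pdec} and \eqref{eq:pdephi} hold with their boundary conditions against bounded $H^1$ test functions.

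Let $y_{\mathrm p}$ and $y_{\mathrm n}$ be the values $\phi(t,0)$ in the two electrodes. The limits on the current, the voltage, and lithium plating at the separator are
\begin{equation}\label{eq:limits}
I\leqslant I_{\max},\quad y_{\mathrm p}+y_{\mathrm n}+R_0I\leqslant V_{\max},\quad y_{\mathrm n}\leqslant0,
\end{equation}
with $R_0\geqslant0$. They satisfy Assumption~\ref{ass:con}.

\subsection{Analysis of the Fast-Charging Problem}
\begin{thm}\label{thm:pde}
Under Assumption~\ref{ass:pde}, the electrode \eqref{eq:pde} with input $I$ and output $\phi(t,0)$ has the recovery property. Consequently, in a cell with two such electrodes and the limits \eqref{eq:limits}, every saturated solution and every feasible solution with $I\geqslant0$ and the same initial data satisfy
\[
\int_0^tI\,d\tau\leqslant2\int_0^t\hat I\,d\tau\quad\text{for all }t\in[0,t_f].
\]
\end{thm}

The factor does not depend on the thickness of the electrodes, the particle sizes, or the material laws. Other configurations follow from Theorem~\ref{thm:main} by counting. If one electrode is replaced by a static overpotential that is non-decreasing in $I$, as in a half-cell, then a feasible saturated solution is globally optimal. If instead the voltage contains an additional polarization $\sum_kb_kx_k$ with $\dot x_k=-\nu_kx_k+I$ and $b_k,\nu_k\geqslant0$, then the factor is at most three for any finite number of modes.

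Example~\ref{exam:blend} relied on a blend of two materials. The factor two can also be approached with one material per electrode, by pulsing. Let one electrode be a particle with a surface shell and a core:
\begin{equation}\label{eq:pulseA}
\varepsilon\dot c_{\mathrm s}=I-\tfrac14(c_{\mathrm s}-c_{\mathrm c}),\quad\dot c_{\mathrm c}=\tfrac14(c_{\mathrm s}-c_{\mathrm c}).
\end{equation}
Let the other consist of a thin front layer and a thick back layer of the same material, separated by a unit electrolyte resistance:
\begin{equation}\label{eq:pulseB}
\begin{aligned}
\varepsilon\dot c_{\mathrm f}&=j_{\mathrm f}=\varepsilon\sinh\big(y-U(c_{\mathrm f})\big),\\
\dot c_{\mathrm b}&=j_{\mathrm b}=\sinh\big(y-j_{\mathrm b}-U(c_{\mathrm b})\big),
\end{aligned}
\end{equation}
where $I=j_{\mathrm f}+j_{\mathrm b}$ and $U(c)=\min\{(c-1)^+,\varepsilon\}$. All concentrations start at zero. The only upper limit is $U_A(c_{\mathrm s})+y\leqslant V_{\max}$, with $U_A$ from \eqref{eq:step}. This is a problem \eqref{eq:OC} of series order two.

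\begin{prop}\label{prop:pulse}
Let $0<\varepsilon\leqslant1/10$ and $3\leqslant V_{\max}\leqslant\varepsilon^2\sinh(V_{\max}-1)$. In the cell \eqref{eq:pulseA}--\eqref{eq:pulseB}, charging at the voltage limit gives $\hat Q(t)\leqslant1+10\varepsilon$ for all $t$. A suitable finite train of pulses and rests, followed by charging at the voltage limit, is feasible and reaches $Q\geqslant2-12\varepsilon$.
\end{prop}

\section{CONCLUSIONS}
For monotone compartmental blocks in series with increasing inlet constraints, the maximum feasible input delivers at least $1/m$ of the optimal charge, where $m$ is the series order. The ratio is exact in the worst case, and for $m\geqslant2$ no polynomial-time method guarantees a larger constant unless $\mathrm{P}=\mathrm{NP}$. This gives the hybrid simulation a justification that remains valid where it is not optimal. For the porous-electrode model \eqref{eq:pde} with monotone materials, no non-negative feasible current can more than double its charge.

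Electrolyte concentration gradients, finite electronic conductivity, and thermal coupling are outside the present analysis. Whether the full Doyle--Fuller--Newman model has a parameter-free ratio remains open. The extremal examples use strongly separated scales, so sharper bounds for realistic parameter ranges are also of interest.

\section*{Appendix}
\setcounter{subsection}{0}
We repeatedly use the fact that the derivative of an absolutely continuous function vanishes a.e.\ on its zero set.

\subsection{Proof of Lemma~\ref{lem:l1}}
Let $\Delta_k=q_k(\hat x_k)-q_k(x_k)$ and $\mathcal S(t)=\{k\mid\hat x_k\geqslant x_k\}$. Since $q_k$ is non-decreasing, $\Delta_k>0$ implies $k\in\mathcal S$, and $\Delta_k<0$ implies $k\notin\mathcal S$. Hence, a.e.,
\[
\dot N=\sum_{k\in\mathcal S}\dot\Delta_k=\sum_{k\in\mathcal S}\big[f_k(\hat x)-f_k(x)\big]+\sum_{k\in\mathcal S}(\hat v_k-v_k).
\]
Flows between two members of $\mathcal S$ cancel in the first sum on the right. For $k\in\mathcal S$ and $l\notin\mathcal S$, Assumption~\ref{ass:block} gives
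\begin{gather*}
F_{kl}(\hat x_k,\hat x_l)\geqslant F_{kl}(x_k,x_l),\quad F_{k0}(\hat x_k)\geqslant F_{k0}(x_k),\\
F_{lk}(\hat x_l,\hat x_k)\leqslant F_{lk}(x_l,x_k).
\end{gather*}
That sum is therefore non-positive, which proves (a). For (b), integrate \eqref{eq:l1} with $N(0)=0$:
\begin{equation}\label{eq:intN}
0\leqslant N(t)\leqslant\int_0^t(\hat u-u)\,\ind{\hat y\geqslant y}\,d\tau .
\end{equation}
Writing $\hat u-u=(\hat u-u)^+-(u-\hat u)^+$ gives \eqref{eq:rec}.

\subsection{Proof of Lemma~\ref{lem:chain}}
Let $S_0=Q-\hat Q$ and $\bar S(t)=\max_{\tau\leqslant t}S_0(\tau)\geqslant0$. These functions are absolutely continuous and are the same for all chains.

Fix one chain, and write $F_k$ for the flow from compartment $k$ to the next one, with $F_n=F_{n0}$. Let $S_k(t)$ be the integral over $[0,t]$ of $F_k$ along $x$ minus $F_k$ along $\hat x$. Then
\begin{equation}\label{eq:cum}
C_k(x_k-\hat x_k)=S_{k-1}-S_k .
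\end{equation}
Both trajectories are bounded, and the flows are monotone and locally Lipschitz. Hence there are bounded functions $\alpha_k(t),\beta_k(t)\geqslant0$ with
\begin{equation}\label{eq:S}
\dot S_k=\alpha_k(S_{k-1}-S_k)+\beta_k(S_{k+1}-S_k),\quad1\leqslant k\leqslant n,
\end{equation}
where the last term is absent for $k=n$.

We claim that $S_k\leqslant\bar S$. Fix $t_0$ and put $P=\sum_{k\geqslant1}(S_k-\bar S(t_0))^+$. On $[0,t_0]$ we have $S_0\leqslant\bar S(t_0)$, so \eqref{eq:S} gives $\dot P\leqslant\mathrm{const}\cdot P$. Since $P(0)=0$, Gronwall's inequality gives $P(t_0)=0$, as claimed.

Now consider the set of times at which $S_0=\bar S$ and $u>\hat u$. There $x_1\geqslant\hat x_1$ by \eqref{eq:cum}. At a.e.\ time in this set with $x_1=\hat x_1$, we would have $S_1=S_0=\bar S$ and $\dot S_1=\dot S_0=u-\hat u>0$. But \eqref{eq:S} and the claim give $\dot S_1\leqslant0$ at such a time. Thus $x_1>\hat x_1$ a.e.\ on the set. This holds for every chain, so
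\[
(u-\hat u)^+\ind{y\not>\hat y}\leqslant(u-\hat u)^+\ind{S_0<\bar S}\quad\text{a.e.}
\]
Finally, $\bar S$ is locally constant where $S_0<\bar S$. Hence
\[
0\leqslant\bar S(t)-S_0(t)=\int_0^t(\hat u-u)\,\ind{S_0<\bar S}\,d\tau .
\]
The last two displays imply \eqref{eq:rec}.

\subsection{Proof of Theorem~\ref{thm:hard}}
Consider the problem in Section~\ref{sec:construct} and an input with values in $[0,u_{\max}]$. The balance at inlet $j$ reads
\begin{equation}\label{eq:balance}
u=a_j\min\{y_j,(1-z)^+\}+\Lambda(y_j-1)^+ .
\end{equation}
It forces
\begin{equation}\label{eq:ybound}
0\leqslant y_j\leqslant1+u_{\max}/\Lambda=1+\eta/(2m),
\end{equation}
and all stored charges remain non-negative. The direct flow therefore equals $\min\{u,a_j(1-z)^+\}$, and $\omega$ is the rest of $u$. Consequently the stored charges solve a Lipschitz differential equation driven by $u$. They exist and are unique, even when \eqref{eq:balance} does not determine $y_j$ uniquely.

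\textit{Step 1: The hybrid simulation.} While $Q\leqslant1+\eta$, \eqref{eq:ybound} bounds the left side of \eqref{eq:hardV} by
\begin{equation}\label{eq:slack}
1-\frac\eta2+(m-1)\Big(1+\frac{\eta}{2m}\Big)<m .
\end{equation}
A feasible saturated input thus equals $u_{\max}$ until $\hat Q=1+\eta$, which occurs before $t_f$. The flows \eqref{eq:address} total at most $c_{mM}=u_{\max}/K$, and the remaining current enters $z$. At that time every reserve holds at least $(1+\eta)(1-1/K)\geqslant1$, and all direct flows vanish from then on.

While $\hat Q<1+2\eta$, the value $\hat u=0$ would give $y_j\leqslant1$ for all $j\geqslant2$, and no limit would be active. Hence $\hat u>0$ and $y_j=1+\hat u/\Lambda$, so
\[
\hat u=\min\Big\{u_{\max},\ \frac{\Lambda}{m-1}\Big(1-\frac{\hat Q}{1+2\eta}\Big)\Big\}.
\]
This defines a unique feasible saturated input, of CC-CV form, with
\begin{equation}\label{eq:Qhat}
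1+\eta\leqslant\hat Q(t_f)<1+2\eta .
\end{equation}
By Theorem~\ref{thm:main}, every feasible input has $Q(t_f)\leqslant2m$.

\textit{Step 2: If every labeling satisfies at most a fraction $\delta$ of the edges, then $Q^\star(t_f)\leqslant1+3\eta$.} Fix a feasible trajectory and a block $j\geqslant2$. Let $Y_{v\ell}/|\cV|$ be the total charge that enters $x^1_{v\ell}$ during $[0,t_f]$. For $e=(v,w)$, define
\begin{gather*}
\mu_v=\sum_\ell Y_{v\ell},\qquad Z_{er}=\sum_{\ell:\,\pi_e(\ell)=r}Y_{v\ell},\\
P_{wr}=\avg_{e\ni w}\min\{Z_{er},m\}.
\end{gather*}
Then $\avg_v\mu_v\leqslant2m$. The outflow of $x^1_{v\ell}$ is divided equally among the $|\cE|/|\cV|$ edges at $v$, so $x^2_{er}\leqslant Z_{er}/|\cE|$ at all times. By \eqref{eq:cap}, the inflow of $x^3_{wr}$ never exceeds $\lambda_jP_{wr}/|\cW|$.

Call $w$ \textit{marked} if $P_{wr}>\gamma$ for some $r$, and let $r_w$ be such a label. For unmarked $w$, choose $r_w$ arbitrarily. If $w$ is unmarked, \eqref{eq:drain} keeps every $x^3_{wr}$ at or below $\gamma/|\cW|$, so $o_w\equiv0$. For every $w$, \eqref{eq:over} gives $o_w\leqslant m/|\cW|$. If $\rho$ is the fraction of marked vertices, it follows that $\sum_wo_w\leqslant m\rho$.

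To bound $\rho$, give each $v$ the label $\ell$ with probability $Y_{v\ell}/\mu_v$, and an arbitrary label if $\mu_v=0$. The expected fraction of satisfied edges is at most $\delta$. Hence $\avg_eZ_{er_w}/\mu_v\leqslant\delta$, with $0/0=0$. By regularity, the bound $\min\{Z,m\}\leqslant\sqrt{mZ}$, and the Cauchy--Schwarz inequality,
\begin{align*}
\rho\gamma&\leqslant\avg_wP_{wr_w}\leqslant\avg_e\sqrt{mZ_{er_w}}\\
&\leqslant\big(m\avg_e\mu_v\big)^{1/2}\Big(\avg_e\frac{Z_{er_w}}{\mu_v}\Big)^{1/2}\leqslant m\sqrt{2\delta}=\frac{\eta\gamma}{m}.
\end{align*}
Thus $\sum_wo_w\leqslant\eta$ at all times.

Let $X(t)$ be the total content of the three layers. Conservation of charge gives $Q=z+X+\sum_wo_w$. Therefore $(1-z)^+\leqslant X$ whenever $Q\geqslant1+2\eta$. A layer compartment with content $x\leqslant2m$ has total outflow at least $\lambda_j\min\{x,\theta\}\geqslant\lambda_j\theta x/(2m)$. At most $2m$ units of charge leave each layer, so
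\[
\int_0^{t_f}X\,dt\leqslant\frac{12m^2}{\lambda_j\theta}.
\]
The direct flow of block $j$, integrated over the times with $Q\geqslant1+2\eta$, is hence at most
\[
\frac{12m^2a_j}{\lambda_j\theta}=\frac{12m^2}{K\theta}\leqslant\frac\eta m .
\]
At a.e.\ such time, \eqref{eq:hardV} gives $y_j\leqslant1$ for some $j\geqslant2$, and $u$ equals the direct flow of that block by \eqref{eq:balance}. Summing over $j$ gives $Q(t_f)\leqslant1+3\eta$.

\textit{Step 3: If a labeling $(\ell_v,r_w)$ satisfies all edges, then $Q^\star(t_f)\geqslant m(1-3\eta)$.} Use phases $i=1,\dots,m$, in this order. In phase $i$, go through the vertices $v\in\cV$, and for each apply $u=c_{k(i,v,\ell_v)}$ until the charge $(1-3\eta)/|\cV|$ has passed. After phase $m$, set $u=0$ and $y_j=0$ for $j\geqslant2$. Each phase lasts less than one time unit, and $Q(t_f)=m(1-3\eta)$. It remains to check \eqref{eq:hardV} during the phases. For phase $1$ it follows from \eqref{eq:slack}.

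Fix $j\geqslant2$. We show that the reserve of block $j$ satisfies $z\leqslant1-\eta$ until the end of phase $j$. Every current $c_k$ used before phase $j$ is at least $K^3d_j$. These earlier phases therefore end by time $m/(K^3d_j)\leqslant1/\lambda_j$. During them the direct flow is at most $a_j\leqslant c_k/K^2$, and $c_{k-1}=c_k/K^3$. Hence $\sigma_k(\omega)\geqslant(1-2/K^2)c_k$. The charge that misses the intended compartment $x^1_{v\ell_v}$ thus totals at most $2m/K^2\leqslant\eta$.

Introduce an \textit{ideal} copy of the storing compartments of block $j$, with the flows \eqref{eq:internal}. Before phase $j$ it receives the whole current in the intended compartment, and afterwards it receives nothing. Since all edges are satisfied, only $x^1_{v\ell_v}$, $x^2_{er_w}$, and $x^3_{wr_w}$ are ever non-zero in its layers. By regularity,
\[
x^2_{er_w}\leqslant m/|\cE|,\qquad x^3_{wr_w}+o_w\leqslant m/|\cW| .
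\]
The minima in \eqref{eq:cap} and \eqref{eq:over} are therefore attained by their first arguments, and each layer compartment has total outflow $\lambda_j$ times its content. Of the charge injected at time $\tau$, the fraction $\frac12b^2e^{-b}$ is in the third layer at time $t$, where $b=\lambda_j(t-\tau)$. We have $\frac12b^2e^{-b}\leqslant1.1e^{-b/2}$ and $\tau\leqslant1/\lambda_j$, and the injected charge is at most $m$. So the third layer holds at most $2me^{-\lambda_jt/2}$. Only $|\cW|$ of its compartments are used. By \eqref{eq:drain}, the ideal reserve never exceeds
\begin{align*}
&\int_0^\infty\lambda_j\min\{\gamma,2me^{-\lambda_jt/2}\}\,dt\\
&\qquad\leqslant\int_0^\infty\lambda_j\sqrt{2m\gamma}\,e^{-\lambda_jt/4}\,dt=4\sqrt{2m\gamma}=\eta .
\end{align*}

Apply Lemma~\ref{lem:l1}(a) to the storing compartments, with the actual block as $\hat x$, the ideal copy as $x$, and the flows \eqref{eq:inflows} as $\hat v$. The actual reserve exceeds the ideal one by at most $\int\sum_k(\hat v_k-v_k)^+dt$. Up to the end of phase $j$, this integral is at most the misdirected charge $\eta$ plus the charge $1-3\eta$ of phase $j$. Hence $z\leqslant1-\eta$, as required.

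In phase $j$ we then have $u\leqslant d_j\leqslant a_j\eta\leqslant a_j(1-z)$. So $y_j=u/a_j\leqslant1/K$ solves \eqref{eq:balance}. With \eqref{eq:ybound} for the other blocks, the left side of \eqref{eq:hardV} is at most
\[
1+\frac1K+(m-2)\Big(1+\frac\eta{2m}\Big)<m .
\]

\textit{Step 4: Conclusion.} By \eqref{eq:Qhat}, the ratio $Q^\star(t_f)/\hat Q(t_f)$ is at most $1+2\eta\leqslant1+\varepsilon$ in the case of Step~2. It is at least $m(1-5\eta)\geqslant m-\varepsilon$ in the case of Step~3. Any satisfiable instance proves (a), and Theorem~\ref{thm:LC} proves (b).

An algorithm as in (c) would deliver at most $1+3\eta$ in the case of Step~2. In the case of Step~3 it would deliver at least $(1+m\varepsilon)(1-3\eta)\geqslant(1+20\eta)(1-3\eta)>1+3\eta$. The charge of a piecewise-constant rational input is computable in polynomial time, so the algorithm would distinguish the two cases of Theorem~\ref{thm:LC}.

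\subsection{Proof of Theorem~\ref{thm:pde}}
Take two solutions for one electrode, and define
\[
N=\int_0^L\Big[C(\hat\phi-\phi)^++\sum_\alpha\frac{A_\alpha}{R_\alpha^2}\int_0^{R_\alpha}(\hat c_\alpha-c_\alpha)^+r^2dr\Big]d\xi .
\]
The functions $H_\nu(a)=\sat(1+\nu a)$ are Lipschitz and non-decreasing. They converge boundedly to $\ind{a\geqslant0}$ at every $a$ as $\nu\to\infty$. Write
\[
\chi=\ind{\hat\phi\geqslant\phi},\qquad\chi_\alpha=\ind{\hat c_\alpha\geqslant c_\alpha\text{ at }r=R_\alpha}.
\]

Subtract the two copies of \eqref{eq:pdec} and test with $H_\nu(\Theta_\alpha(\hat c_\alpha)-\Theta_\alpha(c_\alpha))$. The gradient term is non-positive because $H_\nu'\geqslant0$. As $\Theta_\alpha$ is strictly increasing, letting $\nu\to\infty$ gives, for a.e.\ $(t,\xi)$,
\[
\int_0^{R_\alpha}\partial_t(\hat c_\alpha-c_\alpha)^+\,r^2dr\leqslant R_\alpha^2(\hat j_\alpha-j_\alpha)\chi_\alpha .
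\]
Likewise, testing the difference of \eqref{eq:pdephi} with $H_\nu(\hat\phi-\phi)$ gives, for a.e.\ $t$,
\begin{multline*}
\int_0^L\partial_t\big[C(\hat\phi-\phi)^+\big]d\xi\leqslant(\hat I-I)\,\chi(t,0)\\
-\sum_\alpha\int_0^LA_\alpha(\hat j_\alpha-j_\alpha)\chi\,d\xi .
\end{multline*}
Adding these inequalities with the weights in $N$ yields
\[
\dot N\leqslant(\hat I-I)\chi(t,0)-\sum_\alpha\int_0^LA_\alpha(\hat j_\alpha-j_\alpha)(\chi-\chi_\alpha)\,d\xi .
\]
By Assumption~\ref{ass:pde}, $\hat j_\alpha\geqslant j_\alpha$ where $(\chi,\chi_\alpha)=(1,0)$, and $\hat j_\alpha\leqslant j_\alpha$ where $(\chi,\chi_\alpha)=(0,1)$. Each integrand is therefore non-negative. Integration in time gives \eqref{eq:intN}, and hence the recovery property. The bound for the cell follows from \eqref{eq:exchange} with $m=2$ and $(\hat I-I)^+\leqslant\hat I$.

\subsection{Proof of Proposition~\ref{prop:pulse}}
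Equation \eqref{eq:pulseB} gives $j_{\mathrm b}=G(y-U(c_{\mathrm b}))$, where $G$ is the inverse of $j\mapsto j+\sinh^{-1}j$. It satisfies $a/2\leqslant G(a)\leqslant a$ for $a\geqslant0$. The gap $g=c_{\mathrm s}-c_{\mathrm c}$ obeys
\begin{equation}\label{eq:gap}
\dot g=I/\varepsilon-(1+1/\varepsilon)g/4 .
\end{equation}
For $I\geqslant0$ we thus have $0\leqslant c_{\mathrm c}\leqslant c_{\mathrm s}$, and
\[
Q=\varepsilon c_{\mathrm f}+c_{\mathrm b}=\varepsilon c_{\mathrm s}+c_{\mathrm c}\leqslant(1+\varepsilon)c_{\mathrm s}.
\]

\textit{Charging at the voltage limit.} Here $y=V_{\max}-U_A(c_{\mathrm s})\geqslant\varepsilon$, so $j_{\mathrm f},j_{\mathrm b}\geqslant0$. If $c_{\mathrm b}\geqslant(1+\varepsilon)^2$, then $c_{\mathrm s}\geqslant1+\varepsilon$, so $y=\varepsilon=U(c_{\mathrm b})$ and $j_{\mathrm b}=0$. Hence $c_{\mathrm b}\leqslant(1+\varepsilon)^2$ at all times.

Let $c^*\in(1,1+\varepsilon)$ be the value of $c_{\mathrm s}$ at which $y=2$. Whenever $c_{\mathrm s}\leqslant c^*$, we have $I\geqslant j_{\mathrm b}\geqslant0.95$ and $g/4\leqslant0.275$, so $\varepsilon\dot c_{\mathrm s}\geqslant I/2>0$. Thus $c_{\mathrm s}$ crosses $c^*$ exactly once, after a charge of at most $3\varepsilon$ has passed. From then on $y\leqslant2$, and whenever $c_{\mathrm f}\geqslant3$,
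\[
j_{\mathrm f}=\varepsilon\sinh(y-\varepsilon)\leqslant2\varepsilon(y-\varepsilon)\leqslant4\varepsilon j_{\mathrm b}.
\]
It follows that $\varepsilon c_{\mathrm f}\leqslant3\varepsilon+4\varepsilon c_{\mathrm b}$, and
\[
\hat Q\leqslant3\varepsilon+(1+4\varepsilon)(1+\varepsilon)^2\leqslant1+10\varepsilon .
\]

\textit{Pulse charging.} Apply $\lfloor(1-2\varepsilon)/\varepsilon^2\rfloor$ pulses with $y=V_{\max}$. Let each pulse pass the charge $\varepsilon^2$ and be followed by a rest of length $4\varepsilon$ with $I=0$. By \eqref{eq:gap}, a pulse raises $g$ by at most $\varepsilon$, and a rest multiplies $g$ by at most $1/e$. Hence $g\leqslant2\varepsilon$ and $c_{\mathrm s}\leqslant Q+2\varepsilon\leqslant1$. So $U_A=0$, and the pulses are feasible. During a rest, $y$ lies between $U(c_{\mathrm f})$ and $U(c_{\mathrm b})$, so $y\in[0,\varepsilon]$ and the rests are feasible too.

During a pulse, $0\leqslant j_{\mathrm b}\leqslant V_{\max}\leqslant\varepsilon j_{\mathrm f}$. The front layer thus receives at least $(1-\varepsilon)(1-2\varepsilon-\varepsilon^2)\geqslant1-4\varepsilon$ from the pulses. During a rest, $j_{\mathrm f}\geqslant-\varepsilon\sinh\varepsilon\geqslant-2\varepsilon^2$. The rests last at most $4/\varepsilon$ in total, so the front layer loses at most $8\varepsilon$. At the end of the train, $\varepsilon c_{\mathrm f}\geqslant1-12\varepsilon$.

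Now switch to the voltage limit. Then $j_{\mathrm f},j_{\mathrm b}\geqslant0$, and $j_{\mathrm b}\geqslant\varepsilon/2$ while $c_{\mathrm b}\leqslant1$. So $c_{\mathrm b}$ reaches $1$ in finite time, at which point $Q\geqslant2-12\varepsilon$.

\end{document}
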